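# Limits of local search in sum-of-squares control of long-time averages, with an index formula for fully actuated systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing a sum-of-squares bound on a long-time average cost jointly over a feedback law and an auxiliary function is a non-convex problem. This paper asks how far alternation between the two unknowns can lower the bound from a given initial law, if degrees are unrestricted, a fixed ball is kept trapping, and the bound must stay below a level $c$. An exact answer is obtained for fully actuated systems with at least six states. The open-loop steady states and periodic motions of cost below $c$ fall into connected classes, and the initial law assigns a Poincaré–Hopf or Fuller index to all but one of them. The infimum of the reachable bounds is the largest of the infimal costs of the classes with nonzero index. For any number of inputs and a high price of control $1/\epsilon$, it is also shown that a search started from zero control must raise the bound to order $1/\epsilon$ before lowering it more than $O(\epsilon)$ below the average on a given hyperbolic periodic orbit. Two oscillator models illustrate the results.

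## 1 Introduction

Many control objectives, such as mean drag or mean fluctuation energy, are long-time averages. For polynomial systems such an average can be bounded with an auxiliary function found by sum-of-squares (SOS) programming [2], and on a compact trapping region the bound can be made arbitrarily sharp [4]. It was proposed in [2] to design feedback by minimizing this bound.

The design problem is convex in the feedback and convex in the auxiliary function, but not in the pair. One remedy is to alternate between the two [3]. Huang, Jin, Lasagna, Chernyshenko and Tutty [1] point out that such iterations are sensitive to the initial guess. They assume instead that control is expensive and expand about zero control. This leaves open whether the sensitivity is an artefact of low degree, and what determines the best result available from a given guess.

Related questions have been studied in other settings. The set of control Lyapunov functions can be disconnected [5, 6]. There are no spurious local minima in linear quadratic regulation [7] or in full-order linear quadratic Gaussian control [8], while they occur in gain scheduling [9]. Topological obstructions to convex reformulation are the subject of [10]. To our knowledge, the values at which a search can be trapped have not been determined for nonlinear feedback of unrestricted degree.

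We determine these values for fully actuated systems with at least six states (Theorem 1). Although the bound is a maximum over all invariant measures, only finitely many indices of equilibria and periodic orbits obstruct its reduction. Invariant tori and chaotic sets add no obstruction of their own. The obstruction from periodic orbits persists for any number of inputs, and it can separate the small-feedback design of [1] from the global optimum by a barrier of order $1/\epsilon$ (Theorem 2).

The lower bounds use Fuller's index [11], and Lemma 3 adapts an idea of Bangert [14]. The removal of periodic orbits has precedents, without a cost constraint, in work of Wilson [15], Asimov [16] and Jezierski [17]. Our cancellation step is modelled on that for critical points [18]. The main new step is Lemma 5, which reduces an arbitrary closed loop to finitely many relevant orbits without letting the bound reach $c$. It uses a count of generic tangencies of the kind found in [19].

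Section 2 collects background material. Section 3 states the index formula, and Section 4 treats general actuation. Examples and conclusions follow in Sections 5 and 6. The longer proofs are in the appendices.

## 2 Background

### 2.1 Bounds on long-time averages

Consider the system and cost

$$\dot x=f(x)+G(x)u,\qquad \Phi(x,u)=\Phi_0(x)+\frac{u^T\Psi(x)u}{\epsilon},\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $\epsilon>0$, the data are polynomial, and $\Psi$ is positive definite. Fix a closed ball $D$ with interior $D^\circ$. A smooth law $u(x)$ is *admissible* if $X=f+Gu$ points strictly inward on $\partial D$. Write $XV=X\cdot\nabla V$. A function $V$ is a *certificate* for $u$ at level $c$ if

$$XV(x)+\Phi(x,u(x))<c\quad\text{for all }x\in D.\tag{2}$$

Let $C(u)$ be the infimum of the levels at which a certificate exists. By [4],

$$C(u)=\max_\mu\int\Phi(x,u(x))\,d\mu,\tag{3}$$

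where $\mu$ ranges over the invariant probability measures of $X$ in $D$. We call the integral the *cost* of $\mu$. Certificates can be taken polynomial, by $C^1$ approximation. For polynomial $u$ and $V$, both (2) and admissibility have SOS proofs of some degree, by Putinar's theorem [20].

### 2.2 Indices of closed orbits

A *closed orbit* is a nonconstant periodic orbit together with one of its periods. It is *simple* if that period is the least one. Periods are at least $2\pi$ divided by the Lipschitz constant of the field [13].

Let $\varphi_t$ be a smooth flow. Fuller [11, 12] assigns a rational index to every compact, relatively open subset of $\{(x,T):T>0,\ \varphi_T(x)=x\}$ that contains no equilibrium. The index is additive and vanishes on the empty set. It is constant in a smooth one-parameter family if the union of the subsets is compact and relatively open. A simple hyperbolic closed orbit with linearized return map $P$ has index $\operatorname{sign}\det(I-P)$.

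We also use transversality, isotopy extension, and Hopf's theorem that zeros of total index zero inside a ball can be removed by changing the field in its interior [21]. By the Kupka–Smale theorem, fields whose equilibria and closed orbits are all hyperbolic are dense [22].

## 3 Local search and the index formula

### 3.1 Problem formulation

Let $\mathcal U_c$ be the set of admissible laws with $C(u)<c$, with the uniform topology. Its connected components are called *valleys*. The *floor* $\beta(u,c)$ is the infimum of $C$ over the valley containing $u$. A valley is *spurious* if its floor exceeds the global infimum of $C$. The floor measures exactly what alternation can reach.

**Lemma 1.** *Polynomial laws $u,u'\in\mathcal U_c$ lie in the same valley if and only if there are admissible polynomial laws $u=u_0,\dots,u_k=u'$ such that each pair $u_{i-1},u_i$ has a common polynomial certificate at level $c$.*

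*Proof.* The admissible laws certified by a given polynomial form an open convex set, and these sets cover $\mathcal U_c$. Two laws lie in the same component exactly when a finite chain of overlapping such sets links them. Each overlap contains a polynomial. ∎

The same argument joins any two smooth laws of a valley by a polygonal path on which $\sup C<c$.

A *periodic motion* is a triple $(T,x,u)$ with $T>0$, $x\in H^1(\mathbb R/\mathbb Z,D^\circ)$, $u\in L^2(\mathbb R/\mathbb Z,\mathbb R^m)$ and $x'=T(f(x)+G(x)u)$. Its cost is $\int_0^1\Phi(x,u)$. Let $\mathcal P_c$ be the space of motions of cost below $c$, constant motions included. By (3), a closed orbit of an admissible law $u$ is a motion of cost at most $C(u)$.

**Lemma 2.** *Let $W$ be open and closed in $\mathcal P_c$. Suppose that, for each $c_1<c$, its members of cost at most $c_1$ have bounded periods. Then the Fuller index of the closed orbits lying in $W$ is defined on $\mathcal U_c$ and is constant on each valley.*

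*Proof.* The set $W$ contains no constant motion, since the period of such a motion can be increased indefinitely at fixed cost. Along a polygonal path with $C\le c_1<c$, the closed orbits in $W$ form a relatively open set, and their periods are bounded above and away from zero. A limit of such orbits is a motion of cost at most $c_1$. It therefore belongs to $W$ and is nonconstant. The set is thus compact, and homotopy invariance applies. ∎

### 3.2 Wells and the floor of a valley

Call (1) *fully actuated* if $m=n$ and $G$ is invertible on $D$, and assume this for the rest of the section. We identify laws with their closed-loop fields and put

$$L(x,v)=\Phi\big(x,G(x)^{-1}(v-f(x))\big),\qquad C_{\min}=\min_D L(x,0).$$

The function $L$ is convex in $v$. Every inward field has a zero, and $X(x)=b-x$ is inward for each $b\in D^\circ$, so $\inf C=C_{\min}$. Let $c>C_{\min}$. The space $\mathcal P_c$ is now an open set of pairs $(T,x)$, so its components are open and path connected.

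**Lemma 3.** *There is $A_0$ such that all motions with $T\,(c-\mathrm{cost})>A_0$ lie in one component of $\mathcal P_c$. This component contains every motion in $\mathcal P_c$ that meets $\{L(\cdot,0)<c\}$.*

*Proof.* A motion lies in $\mathcal P_c$ exactly when its action $\int_0^T(L-c)\,dt$ is negative. Fix $b\in D^\circ$ with $L(b,0)<c$, and put

$$A_0=2\operatorname{diam}(D)\max_{x\in D,\,|v|=1}|L(x,v)-c|.$$

Insert into the motion a straight out-and-back excursion at unit speed, and lengthen it until it reaches $b$. This adds at most $A_0$ to the action. Next insert a pause at $b$, so long that the action stays negative while the whole loop is contracted linearly to $b$. For the second claim, pause first at a point where $L(\cdot,0)<c$. ∎

Call this component the *main component*. The other components of $\mathcal P_c$ are the *periodic wells*. The components of $\{x\in D^\circ:L(x,0)<c\}$ are the *steady wells*, the cost of $x$ being $L(x,0)$. Let $\operatorname{fl}(W)$ be the infimum of the cost on a well $W$.

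For $X\in\mathcal U_c$, a well is *occupied* if it contains an equilibrium or closed orbit of $X$. It is *essential* if these have nonzero total index, of Poincaré–Hopf or Fuller type respectively. Three facts will be used repeatedly.

* The indices are constant on valleys. For periodic wells this follows from Lemmas 2 and 3. For steady wells it holds because all zeros lie in $\{L(\cdot,0)\le C(X)\}$ and off $\partial D$.
* Some steady well is essential, since the steady indices sum to $(-1)^n$.
* Only finitely many wells are occupied, and a $C^1$-small perturbation occupies no new one. Indeed, wells are open, and by Lemma 3 the relevant orbits have periods in a compact interval.

**Theorem 1.** *Let (1) be fully actuated and let $u\in\mathcal U_c$.*

*(i) If $n\ge4$, then*
$$\max_{W\text{ essential}}\operatorname{fl}(W)\le\beta(u,c)\le\max_{W\text{ occupied}}\operatorname{fl}(W).$$

*(ii) If $n\ge6$, then*
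$$\beta(u,c)=\max_{W\text{ essential}}\operatorname{fl}(W).\tag{4}$$

*Proof.* See Appendices A and B.

**Corollary 1.** *Let (1) be fully actuated with $n\ge6$. The floors of the valleys at level $c$ are exactly those values $\operatorname{fl}(W)$ that are at least $C_{\min}$. Hence a spurious valley exists if and only if $\operatorname{fl}(W)>C_{\min}$ for some well. Each of these values is a floor already when $n\ge4$.*

*Proof.* By (4), no other floor occurs. For a steady well $W$, take $X(x)=b-x$ with $b\in W$ and apply (i).

For a periodic well $W$, start from an inward field with one equilibrium and one periodic orbit, which is hyperbolic and attracting. A Hopf normal form times a linear contraction will do. Since $n\ge4$, an isotopy and a rescaling of time carry the orbit to an embedded member of $W$, and the equilibrium into a steady well with infimal cost $C_{\min}$. All covers of the orbit have positive index, so $W$ is essential. The wells containing these covers have infimal cost at most $\operatorname{fl}(W)$. Now apply (i). ∎

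**Remark 1.** The level $c$ may be arbitrarily close to $C(u)$. The upper bounds assert that a suitable chain of alternating steps exists. They do not bound its degrees or assert that a greedy implementation finds it.

## 4 More general actuation

Now let $m$, $n$ and $G$ be arbitrary. Suppose that $u=0$ is admissible, and put $C_0=C(0)$.

**Theorem 2.** *Let $\gamma\subset D$ be a simple hyperbolic closed orbit of $f$ on which $\Phi_0$ has mean $C_\gamma$. There are $\kappa,K,\epsilon_0>0$ such that*
$$\beta(0,c)\ge C_\gamma-K\epsilon\qquad\text{whenever }0<\epsilon<\epsilon_0\text{ and }C_0<c\le\kappa/\epsilon .$$

*Proof.* See Appendix C.

For fixed $u_1$ and $c>C_0$, the law $\epsilon u_1$ lies in the valley of zero control when $\epsilon$ is small. If $C_\gamma=C_0$, no alternation below level $\kappa/\epsilon$ can therefore improve the small-feedback design of [1] by more than $O(\epsilon)$, at any degree.

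## 5 Illustrative examples

### 5.1 One oscillator with a single input

The Stuart–Landau equation is the simplest model of vortex shedding. Take

$$\dot\zeta=(1+2i)\zeta-|\zeta|^2\zeta+u,\qquad \zeta\in\mathbb C,\quad u\in\mathbb R,$$

with $\Phi=|\zeta|^2+u^2/\epsilon$ and $D=\{|\zeta|\le2\}$. The unit circle is a hyperbolic orbit and $C_0=1$.

The admissible law $u_*=-3\operatorname{Re}\zeta$ gives a linear part with trace $-1$ and determinant $2$. The cubic term only adds to the decay of a quadratic Lyapunov function. Hence the origin attracts $D$, and $C(u_*)=0$ at every price of control.

By Theorem 2, for small $\epsilon$ every path of admissible laws from $0$ to $u_*$ reaches the level $\kappa/\epsilon$. Along the straight path $C\le4+36/\epsilon$. The barrier therefore has exact order $1/\epsilon$.

### 5.2 Two fully actuated oscillators

Take

$$\dot\zeta_j=(1+i\omega_j)\zeta_j-|\zeta_j|^2\zeta_j+u_j,\qquad u_j\in\mathbb C,\quad j=1,2,$$

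with $\omega_1/\omega_2$ irrational, $\Phi=|\zeta|^2+|u|^2/\epsilon$, and $D$ the ball of radius $2$ in $\mathbb R^4$. The attracting torus gives $C_0=2$. The origin is the only equilibrium, and the only periodic orbits are the two unit circles in the coordinate planes.

A circle of radius $\sqrt\rho$ in one such plane, traversed at its natural frequency, costs

$$U(\rho)=\rho+\rho(1-\rho)^2/\epsilon .$$

For $\epsilon<1/3$ this function has a local minimum at $\rho_+=(2+\sqrt{1-3\epsilon})/3$. Shrinking the unit circles to this size lowers their cost monotonically. Theorem 1(i) thus gives $\beta(0,c)\le U(\rho_+)$ for every $c>2$.

For small $\epsilon$ and $c\le\kappa/\epsilon$ equality holds. By Appendix C, every law in the valley has a closed orbit on which $r=|\zeta_1|$ stays near $1$. On it $|u_1|^2\ge(\dot r-r+r^3)^2$. The cross term averages to zero, so the cost is at least the mean of $U(r^2)$, and hence at least $U(\rho_+)$.

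| Design | Bound for small $\epsilon$ |
|---|---|
| Small feedback $u=-\epsilon\zeta/2$ | $2-\epsilon/2+O(\epsilon^2)$ |
| Infimum over alternations from $u=0$, for $2<c\le\kappa/\epsilon$ | $U(\rho_+)=1-\epsilon/4+O(\epsilon^2)$ |
| Global optimum | $0$ |

The torus can be removed with arbitrarily small overshoot. The search is stopped by the two unstable circles, which a simulation of the attractor would not reveal.

## 6 Conclusion

The dependence of SOS feedback design on the initial guess survives at unrestricted degree. For fully actuated systems with at least six states, formula (4) gives the infimum of the reachable bounds in terms of open-loop steady and periodic problems. For arbitrary actuation and expensive control, hyperbolic periodic orbits create barriers of order at least $1/\epsilon$. Whether (4) holds in dimensions below six, and what replaces it when there are fewer inputs than states, are not settled here.

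## Appendix A: Proof of Theorem 1(i)

Every field in the valley occupies every essential well, so the lower bound follows from (3). The upper bound needs two lemmas.

Let $B$ be a nonempty open set with closure in $\{x\in D^\circ:L(x,0)<c\}$. Let $\chi$ be smooth, positive on $B$ and zero elsewhere. Call an inward field *$(c,B)$-cheap* if each of its invariant probability measures that gives no mass to $B$ costs less than $c$.

**Lemma 4.** *If $X_s$, $0\le s\le1$, is a continuous path of $(c,B)$-cheap fields, then $X_s/(1+N\chi)\in\mathcal U_c$ for all $s$ and all large $N$. If $X_0\in\mathcal U_c$, these fields lie in the valley of $X_0$.*

*Proof.* Put $\tau=1+N\chi$. Up to normalization, the invariant measures of $X_s/\tau$ are $\tau\mu$, with $\mu$ invariant for $X_s$. Convexity of $L$ gives

$$\int\tau\,\big(L(x,X_s/\tau)-c\big)\,d\mu\le\int\big(L(x,X_s)-c\big)\,d\mu-N\int\chi\,\big(c-L(x,0)\big)\,d\mu .$$

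Suppose the right side is nonnegative along a sequence $(N_j,s_j,\mu_j)$ with $N_j\to\infty$. A weak limit of the $\mu_j$ is invariant for some $X_s$, gives no mass to $B$, and costs at least $c$. This contradicts cheapness. If $X_0\in\mathcal U_c$, the right side at $s=0$ is negative for every $N\ge0$, which gives the last claim. ∎

**Lemma 5.** *Let $n\ge4$ and $X\in\mathcal U_c$. After an arbitrarily $C^1$-small perturbation of $X$, there are a finite union $\Gamma$ of equilibria and closed orbits, and a point $b\in B\setminus\Gamma$, with the following property. For every open ball $B_0\subset B$ centred at $b$, a path of $(c,B)$-cheap fields joins $X$ to a field $X_1$ that equals $X$ near $\Gamma$, and every invariant measure of $X_1$ giving no mass to $B_0$ is carried by $\Gamma$.*

*Proof.* We squeeze a growing star-shaped region into $B_0$. Orbits entering the region become irrelevant, and orbits grazing it pay a bounded price at rare times.

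Choose $\eta>0$ with $C(X)<c-\eta$. Let $A$ bound $|L(x,v)-c|$ for $x\in D$ and $|v|\le1+\max|X|+\operatorname{diam}D$. Fix $T>(2n+2)A/\eta$. These constants remain valid under small perturbations. Make $X$ Kupka–Smale, and let $\Gamma$ consist of its equilibria and its closed orbits of period at most $T$. There are finitely many, by hyperbolicity and compactness.

*Step 1: the region.* Choose $b\in B$ off $\Gamma$ and off the tangent lines of its closed orbits. The set

$$\Sigma=\{b+t(p-b):p\in\Gamma,\ t\ge1\}\cap D$$

is a finite union of segments and immersed surfaces. Add to $X$ a small generic constant vector multiplied by a nonnegative smooth function vanishing exactly on $\Gamma$. This changes neither $\Gamma$ nor its hyperbolicity. Tangency to a surface has codimension $n-2\ge2$, so $X$ is now tangent to $\Sigma\setminus\Gamma$ at no more than countably many points. By Baire's theorem, no orbit segment lies in $\Sigma\setminus\Gamma$.

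Thus every complete orbit in $\Sigma\cup\partial D$ lies in $\Gamma$. Hyperbolic orbits are isolated invariant sets, so the same holds in some relatively open neighbourhood $O$ of $\Sigma\cup\partial D$ in $D$.

The open set $D^\circ\setminus\Sigma$ is star-shaped about $b$ and contains the compact set $D\setminus O$. Write $\sigma=(x-b)/|x-b|$. Choose a smooth $R(\sigma)>0$ such that $\{|x-b|<R(\sigma)\}$ contains $D\setminus O$ and has closure in $D^\circ\setminus\Sigma$. Put

$$g_s(x)=|x-b|-(1-s)R_0-sR(\sigma)+q(x),\qquad 0\le s\le1,$$

where $R_0>0$ is small and $q$ is a much smaller polynomial. Then $g_s$ increases along rays from $b$, and $\{g_s\le0\}$ misses $\Gamma\cup\partial D$. Moreover $\{g_0\le0\}\subset B$ and $\{g_1\ge0\}\subset O$. Near $b$ the function $g_s$ stays below a negative constant, so its singularity there plays no role.

*Step 2: counting tangencies.* For generic $q$ of sufficiently high degree, the following holds for every $s$ and every orbit:

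$$\text{the multiple zeros of }t\mapsto g_s(\varphi_t x)\text{ in }[0,T]\text{ have total multiplicity at most }2n.\tag{5}$$

Otherwise there would be $j$ zeros of orders at least $k_i\ge2$, with $\sum(k_i-1)=n+1$. They occur at distinct points where $X\ne0$, because the zero set misses $\Gamma$. This imposes $n+1+j$ equations on $n+j$ unknowns, namely $s$, the first point, and $j-1$ times. By Hermite interpolation the equations depend submersively on the coefficients of $q$. They therefore have no solution for almost every $q$.

*Step 3: the deformation.* Take $\lambda_0\in(0,1)$ with $b+\lambda_0(D-b)\subset B_0$. Let $\lambda$ be smooth and nondecreasing, equal to $\lambda_0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For small $\delta>0$ define

$$M_s=\lambda(g_s/\delta),\qquad h_s(x)=b+M_s(x)(x-b),$$

$$\tau_s=\sqrt{1+(XM_s)^2},\qquad X_s=(h_s)_*(X/\tau_s).$$

Each $h_s$ is a diffeomorphism of $D$, and $|X_s|\le\max|X|+\operatorname{diam}D$. The fields $X$ and $X_0$ agree outside $B$, so the segment between them is $(c,B)$-cheap.

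An invariant measure of $X_s$ giving no mass to $B_0$ comes from an $X$-invariant probability measure $\mu$ supported in $\{g_s\ge-\delta\}$. Its cost minus $c$ has the sign of

$$\int\tau_s\big(L(h_s,X_s\circ h_s)-c\big)\,d\mu\le-\eta+2A\,\mu\{g_s<0\}+A\int|XM_s|\,d\mu.\tag{6}$$

We claim that for small $\delta$, every $s$, and every complete orbit in $\{g_s\ge-\delta\}$,

$$\big|\{t\in[0,T]:g_s(\varphi_tx)<0\}\big|\le1,\qquad\int_0^T|XM_s(\varphi_tx)|\,dt\le2n.\tag{7}$$

If not, take counterexamples $(s_j,x_j)$ with $\delta_j\to0$, converging to $(s,x)$. The limit orbit lies in $\{g_s\ge0\}$, so all zeros of $g_s(\varphi_tx)$ are multiple. By (5) their total multiplicity in $[0,T]$ is at most $2n$. The first quantity in (7) therefore tends to zero.

The functions $g_{s_j}(\varphi_tx_j)-\delta_ja$ converge to $g_s(\varphi_tx)$ in $C^\infty[0,T]$, uniformly in $a\in[-1,0]$. By Rolle's theorem they eventually have at most $2n$ zeros. The integral in (7) is then at most $2n\int_{-1}^0\lambda'(a)\,da\le2n$. This contradiction proves the claim.

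By invariance of $\mu$, the right side of (6) is at most $-\eta+(2n+2)A/T<0$. Hence every $X_s$ is $(c,B)$-cheap. Finally $\{g_1\ge-\delta\}\subset O$ for small $\delta$, so at $s=1$ the measure $\mu$ is carried by $\Gamma$. ∎

To finish, let $c'<c$ exceed $\operatorname{fl}(W)$ for every occupied well. Then $c'>C_{\min}$, and we choose $B$ with closure in $\{L(\cdot,0)<c'\}$. Apply Lemma 5 with a perturbation that occupies no new well.

Each equilibrium of $\Gamma$ can be moved within its steady well to cost below $c'$. Each simple closed orbit of $\Gamma$ can be moved within $\mathcal P_c$ to cost below $c'$; this includes orbits in the main component, which contains the constant motions. Take these paths smooth and generic. Since $n\ge4$, the points and loops stay embedded, disjoint and away from $b$.

The paths extend to an isotopy $k_s$ with compact support in $D^\circ\setminus\{b\}$. Choose $B_0$ outside this support and take the corresponding $X_1$. Choose positive functions $a_s$, with $a_0=1$, that are constant on each closed orbit of $\Gamma$ and give it the prescribed period.

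Every ergodic measure of $(k_s)_*(a_sX_1)$ that gives no mass to $B$ lies on one of the moving points or loops. These fields are therefore $(c,B)$-cheap, and the last is $(c',B)$-cheap. Lemma 4, applied at both levels, gives a field in the valley with $C<c'$. ∎

## Appendix B: Proof of Theorem 1(ii)

For a periodic well $W$, let $W^k$ be the component containing the $k$-fold covers of its members. Its infimal cost is at most $\operatorname{fl}(W)$, and $(W^k)^l=W^{kl}$. For $k\ge2$ we have $W^k\ne W$. Otherwise $W$ would contain arbitrarily long motions of a fixed cost, contrary to Lemma 3.

**Lemma 6.** *Let $n\ge6$ and $X\in\mathcal U_c$. Suppose the closed orbits of $X$ in a periodic well $W$ are all simple and hyperbolic, and two of them, $\gamma_0$ and $\gamma_1$, have opposite indices. Then the valley contains a field that occupies no new well and has two fewer closed orbits in $W$, all still simple and hyperbolic.*

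*Proof.* Join the two orbits by a generic smooth path $(T_r,\gamma_r)$ in $W$, $0\le r\le1$. It sweeps out an embedded annulus $S$ with trivial normal bundle. Near $S$ use coordinates $(\theta,y)$, where $y=(r,z)$ and $z\in\mathbb R^{n-2}$. Then $S=S^1\times J$, where $J$ is the segment from $p_0=(0,0)$ to $p_1=(1,0)$. The velocity of the loops is $\Theta=T_r^{-1}\partial_\theta$. A *chord* is an orbit segment of positive duration with both ends in $S^\circ=S\setminus\partial S$.

*Step 1: normal form at the ends.* We arrange that $X=\Theta+E_i(y-p_i)\cdot\partial_y$ on a closed tube $Q_i$ about $\gamma_i$, where $E_i$ is the matrix of

$$\dot r=-(r-i),\qquad\dot z_1=(-1)^i(r-i)-z_1,\qquad\dot z_2=\pm z_2,\qquad\dot z_j=-z_j\quad(j\ge3).$$

The free sign is chosen to preserve the index.

In dimension $d\ge3$, the matrices $P\in GL^+(d)$ with a given sign of $\det(I-P)$ form a connected set. Indeed, moving eigenvalues in pairs leads to $\frac12I$ or to $\operatorname{diag}(2,\frac12,\dots,\frac12)$. This set contains a generator of $\pi_1GL^+(d)$, obtained by rotating a contracting plane. Hence the periodic coefficient matrix of the transverse linearization can be joined to $E_i$ by periodic matrices $F_\nu(\theta)$, $0\le\nu\le1$, none of which has multiplier $1$.

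Put $y'=y-p_i$. In a very thin tube cut off the remainder terms of $X$, and replace its transverse linear part by $F_{\nu(|y'|)}(\theta)y'$. Here $\nu$ passes from $0$ outside the tube to $1$ near $\gamma_i$, and varies slowly with $\log|y'|$. The change is uniformly small, so it preserves a certificate, and hence a bound on the periods of closed orbits in wells.

Since $|\dot y'|=O(|y'|)$, a closed orbit of bounded period meeting the tube is $H^1$-close to a $k$-fold cover of $\gamma_i$, and so lies in $W^k$. One turn sends $y'$ to $P_\nu y'+o(|y'|)$, where $P_\nu$ is the monodromy of $F_\nu$. Thus $k=1$ occurs only for $\gamma_i$ itself. No new well is occupied and no orbit is added to $W$.

Within $Q_i$ the field has no chord and is not tangent to $S^\circ$, because a solution starting on $S^\circ$ has $z_1(t)=|r(0)-i|\,te^{-t}$. A generic $C^1$-small perturbation vanishing on $Q_0\cup Q_1$ makes both statements true everywhere. For tangencies this is because their codimension is $n-2>2$. For chords it suffices to exclude those that visit no interior point twice. Such a chord leaves $Q_0\cup Q_1$, so its end point depends submersively on the perturbation, while $\dim(S\times\mathbb R)+\dim S=5<n$.

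The sphere $S^{n-3}$ is 2-connected. We may therefore rotate the $z$-frame, away from $\partial S$, so that $Xz_1>0$ on $S^\circ$.

*Step 2: a common certificate.* Let $V$ certify $X$. Each loop of $S$ costs less than $c$, so integration in $\theta$ gives a smooth $\psi$ on $S$ with

$$L(x,\Theta)+\Theta(V+\psi)<c .$$

Near $\partial S$ the choice $\psi=0$ also works. Multiplying by a cutoff in $r$, we may assume that $\psi$ has compact support in $S^\circ$.

Extend $X$ to a complete field on $\mathbb R^n$. There are no chords. Hence for any $\ell$, a thin neighbourhood of $\operatorname{supp}\psi$ in $\{z_1=0\}$ sweeps out an embedded flow box during $|t|\le\ell$, which meets $S$ only at $t=0$. Extend $\psi$ to this box using a cutoff in $z$ and a cutoff in $t/\ell$. Then $|X\psi|=O(1/\ell)$.

For large $\ell$ and some $\eta'>0$, we obtain

$$L(x,v)+v\cdot\nabla(V+\psi)<c-\eta'$$

both for $v=X(x)$ on $D$, and for $v$ near $\Theta(x)$ with $x$ near $S$. Every field constructed below is pointwise a convex combination of such velocities. It therefore lies in the valley, and its closed orbits in wells have period at most $T_*=A_0/\eta'$. Call an orbit segment *short* if its duration is at most $T_*$.

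*Step 3: aligning the field with the annulus.* Near $J$ choose a small field $w(y)$, equal to $E_i(y-p_i)$ near $p_i$, with $wz_1>0$ on the interior of $J$. Put

$$Y=(1-\xi)X+\xi(\Theta+w),$$

where the cutoff $\xi$ equals $1$ near $S$ and is supported within distance $\delta$ of $S$.

The fields $X$ and $Y$ differ only within distance $\delta$ of a fixed compact set $S_1\subset S^\circ$. On a fixed neighbourhood of $S_1$, both increase $z_1$ at a rate bounded below by a positive constant. A short $Y$-segment thus spends time $O(\delta)$ where the fields differ. Limits of such segments as $\delta\to0$ are $X$-segments.

For small $\delta$, the field $Y$ has no short chord, and no short closed orbit that meets $\{Y\ne X\}$. Indeed, a limit of such segments is an $X$-segment through $S_1$ with ends in $S$, so it has duration zero. The segments would then eventually lie where $z_1$ increases strictly, which is impossible. The field $Y$ also has no new equilibrium.

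*Step 4: cancellation.* Choose a convex neighbourhood $\Delta$ of $J$ such that $Y=\Theta+w$ on $S^1\times\Delta$. Take it so thin that this tube misses the other orbits in $W$, and the only complete $w$-orbits in $\Delta$ are the hyperbolic zeros $p_0,p_1$.

There is a smaller convex neighbourhood $\Delta'$ such that every short $Y$-segment with ends in $S^1\times\Delta'$ stays in $S^1\times\Delta$. This follows by compactness, since a short segment with ends in $S$ is a point or lies in $\partial S$.

The zeros $p_0,p_1$ have opposite indices. By Hopf's theorem there is a nowhere vanishing $w'$ equal to $w$ outside a compact set $Z$ in the interior of $\Delta'$. Choose $a(y)\in(0,1]$, equal to $1$ outside $\Delta'$ and very small on a fixed neighbourhood of $Z$. Then $aw'$ is small enough for Step 2, and each of its periodic orbits meeting $Z$ has period greater than $T_*$.

Replace $Y$ by $\Theta+aw'$ on $S^1\times\Delta$. A short closed orbit meeting $S^1\times\Delta'$ would stay in $S^1\times\Delta$. Its projection would miss $Z$, and so would be a periodic orbit of $w$ up to reparametrization. There is none. Thus $\gamma_0,\gamma_1$ have disappeared, and no short closed orbit or equilibrium has been created. ∎

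Let $\beta_*$ be the right side of (4), and call a well *high* if $\operatorname{fl}(W)>\beta_*$. High wells have index zero. Choose $X$ in the valley occupying as few high wells as possible. We may take it Kupka–Smale. By part (i), it suffices to show that $X$ occupies none.

Suppose it occupies a high steady well $W$. Enclose the zeros in $W$ in an embedded ball $B$ with closure in $W$, and remove them by Hopf's theorem. The segment from $X$ to the new field is $(c,B)$-cheap, so Lemma 4 gives a field in the valley without zeros in $W$. Any new closed orbit meets $B$ and lies in the main component by Lemma 3. This contradicts minimality.

Suppose it occupies a high periodic well. The relation $W\mapsto W^k$, $k\ge2$, has no cycles, and finitely many wells are occupied. Hence some high occupied $W$ is not of the form $(W')^k$ with $W'$ high and occupied and $k\ge2$.

All closed orbits in $W$ are then simple. Otherwise the underlying simple orbit would lie in a component of infimal cost at least $\operatorname{fl}(W)>C_{\min}$, and that component would be such a $W'$. The orbits in $W$ are finite in number, and their indices $\pm1$ sum to zero. Repeated use of Lemma 6 empties $W$, again contradicting minimality. ∎

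## Appendix C: Proof of Theorem 2

Let $T_\gamma$ be the period of $\gamma$. For a periodic motion put

$$d=|T-T_\gamma|+\min_a\max_\theta|x(\theta+a)-\gamma(\theta)| .$$

There are $d_0,K_1>0$, independent of $\epsilon$, such that

$$d\le d_0\quad\Longrightarrow\quad d\le K_1\|u\|_{L^2}.\tag{8}$$

To see this, shift time so that $x(0)$ lies on a fixed transversal through $\gamma(0)$. Let $\varphi_t$ be the flow of $f$. Gronwall's inequality gives

$$\max_\theta|x(\theta)-\varphi_{T\theta}(x(0))|=O(\|u\|_{L^2}).$$

In particular $|\varphi_T(x(0))-x(0)|=O(\|u\|_{L^2})$. By hyperbolicity, $(y,T)\mapsto\varphi_T(y)-y$, with $y$ on the transversal, is a local diffeomorphism at $(\gamma(0),T_\gamma)$. This gives (8).

Let $\Psi\ge\alpha I$ on $D$, with $\alpha>0$. A motion of cost below $\kappa/\epsilon$ satisfies

$$\alpha\|u\|_{L^2}^2\le\kappa+\epsilon\max_D|\Phi_0| .$$

For small $\kappa$ and $\epsilon_0$, (8) then excludes $d=d_0$. The set $W=\mathcal P_c\cap\{d<d_0\}$ is therefore open and closed in $\mathcal P_c$, and its periods are bounded.

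By (8), the only closed orbit of $f$ in $W$ is $\gamma$, which has index $\pm1$. By Lemma 2, every law in the valley of zero control has a closed orbit in $W$. Using (8) once more, the cost of that orbit is at least

$$C_\gamma-K_2\|u\|_{L^2}+\frac{\alpha}{\epsilon}\|u\|_{L^2}^2\ \ge\ C_\gamma-\frac{K_2^2}{4\alpha}\,\epsilon,$$

where $K_2=K_1\max_D|\nabla\Phi_0|$. The theorem follows from (3). ∎
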